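# A Short Proof of PAC-Bayes Bounds for Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayes bound of Zhou, Lei and Kabán (2023) for randomized algorithms with a sub-exponential stability parameter. We replace the moment inequality on which their argument relies by an inequality for products, which follows from the binomial theorem by induction on the sample size. No concentration inequality or symmetrization is used, and the stability term improves by a factor of $\log n$. The original proof ends by discarding a remainder that it assumes to be negligible. We keep this remainder, and show that without it the bound is false for unrestricted posteriors. For stochastic gradient descent on convex problems, we obtain bounds for all posteriors with no remainder and no factor of $\log n$.

## 1 Introduction

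Stochastic optimization methods make random choices during training, such as which example to visit next. Adapting these choices to the data can speed up training, but it complicates the analysis of generalization. London [9] addressed this by combining uniform stability [3] with PAC-Bayes analysis [10]. Stability is checked under a fixed distribution $\mathbb P$ of the random choices $\theta$, and the guarantee is transferred to a data-dependent distribution $\mathbb Q$.

Zhou, Lei and Kabán [14] sharpened this approach. Suppose that the loss lies in $[0,M]$, and that under $\mathbb P$ the stability parameter has mean $b$ and a sub-exponential tail of scale $c\lesssim b$. Their Theorem 1 states that, with probability at least $1-\delta$, the generalization gap $G$ on a sample $S$ of size $n$ satisfies

$$
\mathbb E_{\theta\sim\mathbb Q}[G(S;\theta)]\lesssim\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta\Big)\max\Big\{b\log^2 n,\frac M{\sqrt n}\Big\}\tag{1.1}
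$$

for all $\mathbb Q$. The hard step is supplied by the moment inequality of Bousquet, Klochkov and Zhivotovskiy [4]. Nguyen-Cung and Nguyen recently removed a logarithm from that inequality, first by counting fixed points of a random map [11] and then by operator interpolation [12]. We ask whether the PAC-Bayes bound needs any of this machinery.

We show that it does not. Our proof consists of one induction, the inequality $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, and the usual change of measure. It is given in full in Appendices A.1 and A.2.

The statement itself needs a correction. For a fixed $\gamma\ge1$, the argument in [14, Appendix A.2] establishes (1.1) with the additional term

$$
\rho_\gamma(\mathbb Q)=M\inf_{p>1}n^{-\gamma(1-1/p)}\Big\|\frac{d\mathbb Q}{d\mathbb P}\Big\|_{L^p(\mathbb P)}\tag{1.2}
$$

on the right. It then drops this term on the assumption that it is negligible. We prove the full inequality, including this term, with $\log n$ in place of $\log^2n$. This gives (1.1) in every case covered by [14], and in further cases. We do not prove (1.1) for unrestricted posteriors, because that statement is false (Proposition 3).

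Section 2 fixes notation and Section 3 states the results. Section 4 treats stochastic gradient descent (SGD). Sections 5 and 6 discuss earlier work and limitations.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ consist of $n\ge2$ independent draws from a distribution $\mathcal D$ on $\mathcal Z$. An algorithm maps $S$ and a hyperparameter $\theta\in\Theta$, which collects its random choices, to a hypothesis $A(S;\theta)$. Throughout, $\ell(A(S;\theta),z)\in[0,M]$ with $M>0$, and all functions are measurable. The risk and the generalization gap are

$$
R(h)=\mathbb E_{z\sim\mathcal D}[\ell(h,z)],\qquad G(S;\theta)=R(A(S;\theta))-\frac1n\sum_{i=1}^n\ell(A(S;\theta),z_i).
$$

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\mathbb I[\cdot]$ denotes an indicator, and $\lesssim$ hides a universal constant.

### 2.1 PAC-Bayes basics

A prior $\mathbb P$ on $\Theta$ is fixed in advance, while a posterior $\mathbb Q$ may depend on $S$. We consider posteriors with finite divergence $D_{\rm KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}[\log(d\mathbb Q/d\mathbb P)]$, since otherwise the bounds are trivial. For bounded $h:\Theta\to\mathbb R$, Jensen's inequality applied to $h-\log(d\mathbb Q/d\mathbb P)$ under $\mathbb Q$ gives the standard change of measure

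$$
\mathbb E_{\mathbb Q}[h]\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}[e^h].\tag{2.1}
$$

We also use $\chi^2(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb P}[(d\mathbb Q/d\mathbb P)^2]-1$.

### 2.2 Algorithmic stability basics

**Definition 1 (Stability).** The algorithm $A(\cdot;\theta)$ is *$\beta_\theta$-stable* if there are $\beta_{\theta,1},\dots,\beta_{\theta,n}\ge0$ with arithmetic mean $\beta_\theta$ such that

$$
|\ell(A(S;\theta),z)-\ell(A(S';\theta),z)|\le\beta_{\theta,j}
$$

for every $z$, whenever $S$ and $S'$ differ only in position $j$.

*Uniform stability*, as used in [3, 14], is the case $\beta_{\theta,1}=\dots=\beta_{\theta,n}$. Unequal coefficients do not lengthen the proof, and they will be useful for SGD.

## 3 Main Results

We work under the tail assumption of [14], writing its failure probability as $e^{-s}$.

**Assumption 1 (Sub-exponential stability).** For every $\theta$, the algorithm $A(\cdot;\theta)$ is $\beta_\theta$-stable. The mean $b=\mathbb E_{\mathbb P}[\beta_\theta]$ is finite, and for some $c\ge0$,

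$$
\mathbb P(\beta_\theta>b+cs)\le e^{-s}\qquad\text{for all }s\ge\log n.
$$

**Theorem 1 (Generalization bound).** *Let Assumption 1 hold and let $\delta\in(0,1)$. Put $K(\mathbb Q)=D_{\rm KL}(\mathbb Q\|\mathbb P)+\log(4/\delta)$. With probability at least $1-\delta$, simultaneously for all $\mathbb Q$ and all $\gamma\ge1$,*

$$
\mathbb E_{\mathbb Q}[G(S;\theta)]\le K(\mathbb Q)\max\Big\{16(b+c\gamma\log n),\frac{2M}{\sqrt n}\Big\}+M\,\mathbb Q(\beta_\theta>b+c\gamma\log n).\tag{3.1}
$$

*The last term is at most $\rho_\gamma(\mathbb Q)$, and also at most $MK(\mathbb Q)/(\gamma\log n)$.*

Since $\gamma$ may depend on $\mathbb Q$, we can tune it to absorb the last term.

**Corollary 2 (Bounds without a remainder).** *Suppose also that $c\lesssim b$ and $\delta\le1/2$. On the event of Theorem 1, the following hold.*

*(a) Inequality (1.1) holds for every $\mathbb Q$ such that, for some $1\le\gamma\lesssim\log n$, the term $\rho_\gamma(\mathbb Q)$ is at most a constant times the right side of (1.1). This includes every $\mathbb Q$ with $\log(1+\chi^2(\mathbb Q\|\mathbb P))\lesssim\log^2n$.*

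*(b) Every $\mathbb Q$ satisfies*

$$
\mathbb E_{\mathbb Q}[G(S;\theta)]\lesssim\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta\Big)\max\Big\{b\log n,\sqrt{Mc},\frac M{\sqrt n}\Big\}.\tag{3.2}
$$

*In particular, (1.1) holds for all $\mathbb Q$ when $c\lesssim M/n$.*

Both results are proved in Appendix A.2.

### 3.1 Comparison

Before the remainder is discarded, the inequality proved in [14, Appendix A.2] reads

$$
\mathbb E_{\mathbb Q}[G]\lesssim\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta+3\Big)\max\Big\{(b+c\gamma\log n)\lceil\log_2n\rceil,\frac M{\sqrt n}\Big\}+\rho_\gamma(\mathbb Q).
$$

Theorem 1 implies this for all $\delta$, $\gamma$ and $\mathbb Q$, and removes the factor $\lceil\log_2n\rceil$.

The main work in proving such a bound is to control an exponential moment of $G$ for fixed $\theta$. The available routes use the following ingredients.

| Route | Ingredients | Extra $\log n$ |
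|---|---|---|
| [4], as used in [14] | Nested dyadic partitions, telescoping conditional expectations, the McDiarmid and Marcinkiewicz–Zygmund inequalities | Yes |
| [11] | Double centering, symmetrization to the discrete cube, a fixed-point count, the Poincaré and McDiarmid inequalities | No |
| [12] | Double centering, the Hoeffding decomposition, a weak-type estimate, interpolation and duality | No |
| This paper | An induction using the binomial theorem, and $1+x\ge e^{x-x^2}$ | No |

The first three routes also replace $G$ by a sum of conditionally centered terms, and their moment bounds must then be converted to an exponential moment. We need neither step.

### 3.2 Proof sketch and challenge in the analysis

Fix $\theta$ and set $f(S,z)=1+\frac\lambda n\big(R(A(S;\theta))-\ell(A(S;\theta),z)\big)$. This function has mean one in $z$, and $\prod_if(S,z_i)$ controls $e^{\lambda G}$. If $f$ did not depend on $S$, the product would have expectation one. The challenge is that every factor depends on every example.

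We split $f(S,z)=q(z)+r(S,z)$, where both parts are nonnegative and $r$ is small, and multiply out. In a term containing a factor $q(z_i)$, we can condition on $z_i$ and obtain the same problem with fewer examples. Only the term $\prod_ir(S,z_i)$ escapes this induction. We therefore subtract from the product a small multiple of each product with one factor omitted. The corrected expression expands in the same way, and its one exceptional term is nonpositive.

The randomness of $\beta_\theta$ is handled by letting $\lambda$ depend on $\theta$.

### 3.3 The remainder cannot be omitted

**Proposition 3 (Counterexample).** *Let $n=k^4$ for an integer $k\ge2$. There is a learning problem with $M=1$, a uniform prior on a cube $\{0,1\}^T$, and a $\beta_\theta$-uniformly stable algorithm satisfying Assumption 1 with $n^{-1/2}\le b\le c=2n^{-1/2}$, for which every sample $S$ admits a posterior $\mathbb Q$ with*

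$$
D_{\rm KL}(\mathbb Q\|\mathbb P)\le3n^{1/4}\log n\qquad\text{and}\qquad\mathbb E_{\mathbb Q}[G(S;\theta)]\ge\frac12.
$$

The proof is in Appendix A.3. For fixed $\delta$, the right side of (1.1) in this example is $O(n^{-1/4}\log^3n)$. Hence the unrestricted form of (1.1) fails on every sample once $n$ is large. The right side of (3.2) is $O(\log n)$, so here the term $\sqrt{Mc}$ is necessary up to a logarithm.

## 4 Applications

We apply Theorem 1 to SGD with an arbitrary sampling distribution. Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, possibly all of $\mathbb R^d$, and let $\Pi$ be the Euclidean projection onto it. Fix $\mathbf w_1\in\mathcal W$ and a step size $\eta>0$. For $\theta=(i_1,\dots,i_T)\in[n]^T$, SGD computes

$$
\mathbf w_{t+1}=\Pi\big(\mathbf w_t-\eta\nabla\ell(\mathbf w_t,z_{i_t})\big)
$$

and returns its last iterate. Here $\nabla\ell$ denotes a subgradient.

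**Corollary 4 (Generalization of SGD).** *Let each $\ell(\cdot,z)$ be convex and $L$-Lipschitz on $\mathbb R^d$, with values in $[0,M]$ at the outputs of SGD. For any prior and any $\delta\in(0,1)$, with probability at least $1-\delta$, all posteriors satisfy*

$$
\mathbb E_{\mathbb Q}[G(S;\theta)]\le K(\mathbb Q)\max\Big\{16\beta,\frac{2M}{\sqrt n}\Big\},
$$

*where $\beta$ is chosen as follows.*

- *Smooth case: $\beta=2L^2\eta T/n$, if each $\nabla\ell(\cdot,z)$ is $\alpha$-Lipschitz and $\eta\le2/\alpha$.*
- *Non-smooth case: $\beta=2L^2\eta(\sqrt T+T/n)$.*

The proof is in Appendix B. No remainder appears because the average number of visits to an example is $T/n$ for every index sequence. Thus, despite Proposition 3, the SGD bounds in [14, Corollaries 5 and 8] do hold for all posteriors when $\delta\le1/2$, and their factors of $\log n$ can be deleted.

## 5 Related Work

**Related work on stability.** The high-probability bound of Bousquet and Elisseeff [3] was improved by Feldman and Vondrák [6, 7] and then in [4]. The logarithm-free bound for deterministic algorithms is due to Nguyen-Cung and Nguyen [11], whose work is the closest to ours. The idea of passing from an exponential moment to the expectation of a product is theirs. They bound that expectation on the discrete cube by counting fixed points [11, Lemma 3]. Our contribution is Lemma A.1 and its inductive proof, which work directly on any sample space. The induction is modelled on the inductive proof of Takács's ballot theorem [13], and removing a common part $q$ from a family of densities is Doeblin's classical device.

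Unequal stability coefficients are treated in [12] through their root mean square, for Hilbert-valued statistics. Our scalar bound uses their arithmetic mean. Matching lower bounds for deterministic algorithms appear in [5, 12]. Proposition 3 also exploits rare samples with a large gap, and builds them by the greedy argument familiar from the Gilbert–Varshamov bound.

**Related work on PAC-Bayes bounds.** The combination of (2.1) with Markov's inequality is standard. Placing the prior on the algorithm's random choices follows London [9]. Assumption 1 and the separate treatment of large values of $\beta_\theta$ come from [14], which bounds their contribution using the Rényi change of measure of [2]. The same authors extended their approach to pairwise losses in [15].

## 6 Conclusions

One induction on the sample size gives the exponential moment needed for stability-based PAC-Bayes bounds. It yields the inequality proved in [14] with one logarithm fewer, and bounds for SGD that hold for every posterior.

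**Limitations.** The proof uses boundedness of the loss. We do not recover the moment inequalities of [4, 11] in their full generality, where only a conditional mean is assumed bounded, or the Hilbert-valued results of [12]. We have not optimized the constants.

## References

[1] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[2] L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*, 2016.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[4] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

[5] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[6] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

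[7] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

[8] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[9] B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. *NeurIPS*, 2017.

[10] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3):355–363, 1999.

[11] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[12] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[13] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[14] S. Zhou, Y. Lei, and A. Kabán. Toward better PAC-Bayes bounds for uniformly stable algorithms. *NeurIPS*, 2023.

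[15] S. Zhou, Y. Lei, and A. Kabán. Randomized pairwise learning with adaptive sampling: A PAC-Bayes analysis. arXiv:2504.02957, 2025.

# Appendix

## A Proofs of the Main Results

### A.1 Lemmas

**Lemma A.1 (Product inequality).** *Let $n\ge0$, and let $f:\mathcal Z^n\times\mathcal Z\to[0,\infty)$ be bounded, with $\mathbb E_{z\sim\mathcal D}[f(S,z)]=\mu$ for every $S$. Suppose that changing position $j$ of $S$ changes $f(S,z)$ by at most $\varepsilon_j$, for every $z$. Then the variables $f_i=f(S,z_i)$ satisfy*

$$
\mathbb E_S\Big[\prod_{i=1}^nf_i-2\sum_{j=1}^n\varepsilon_j\prod_{i\ne j}f_i\Big]\le\mu^n.\tag{A.1}
$$

*Proof.* We use strong induction on $n$. Put $\varepsilon=\sum_j\varepsilon_j$. If $\varepsilon=0$, which includes the case $n=0$, then $f$ does not depend on $S$ and equality holds. Otherwise fix any $S_0\in\mathcal Z^n$ and set

$$
q(z)=(f(S_0,z)-\varepsilon)_+,\qquad r(S,z)=f(S,z)-q(z),\qquad\nu=\mathbb E_z[q(z)].
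$$

Since $f\ge0$ and $|f(S,z)-f(S_0,z)|\le\varepsilon$, we have $0\le r\le2\varepsilon$. Thus $r$ satisfies the hypotheses of the lemma with the same $\varepsilon_j$ and with mean $\mu-\nu\ge0$.

Write $r_i=r(S,z_i)$. Substituting $f_i=q(z_i)+r_i$ and multiplying out turns the bracket in (A.1) into

$$
\sum_{J\subseteq[n]}W_J\prod_{i\notin J}q(z_i),\qquad\text{where}\quad W_J=\prod_{i\in J}r_i-2\sum_{j\in J}\varepsilon_j\prod_{i\in J\setminus\{j\}}r_i.
$$

We claim that, for every $J$,

$$
\mathbb E\big[W_J\mid(z_i)_{i\notin J}\big]\le(\mu-\nu)^{|J|}.
$$

For $J\ne[n]$, this is the induction hypothesis applied to $r$ with the examples outside $J$ held fixed. For $J=[n]$, we have $\prod_ir_i\le2\varepsilon\prod_{i\ne j}r_i$ for each $j$. Averaging these inequalities with weights $\varepsilon_j/\varepsilon$ gives $W_{[n]}\le0$, which proves the claim.

As $q\ge0$, the left side of (A.1) is therefore at most

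$$
\sum_{J\subseteq[n]}(\mu-\nu)^{|J|}\nu^{n-|J|}=\mu^n.\qquad\square
$$

**Lemma A.2 (Exponential moment).** *Let $A(\cdot;\theta)$ be $\beta_\theta$-stable. If $\lambda>0$ satisfies $16\lambda\beta_\theta\le1$ and $2\lambda M\le n$, then*

$$
\mathbb E_S\big[e^{\lambda G(S;\theta)}\big]\le2e^{\lambda^2M^2/n}.
$$

*Proof.* Let $f(S,z)=1+\frac\lambda n\big(R(A(S;\theta))-\ell(A(S;\theta),z)\big)$, so that $|f-1|\le\lambda M/n\le1/2$. Lemma A.1 applies with $\mu=1$ and $\varepsilon_j=2\lambda\beta_{\theta,j}/n$. Since $f_j\ge1/2$ and $\sum_j\varepsilon_j=2\lambda\beta_\theta\le1/8$, it gives

$$
1\ge\mathbb E_S\Big[\Big(1-2\sum_j\frac{\varepsilon_j}{f_j}\Big)\prod_if_i\Big]\ge\frac12\,\mathbb E_S\Big[\prod_if_i\Big]\ge\frac12\,\mathbb E_S\big[e^{\lambda G-\lambda^2M^2/n}\big].
$$

The last step uses $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, together with $\sum_i(f_i-1)=\lambda G$. $\square$

### A.2 Proof of Theorem 1

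Let $\sigma_\theta=\max\{16\beta_\theta,2M/\sqrt n\}$ and $h(S;\theta)=G(S;\theta)_+/\sigma_\theta$. Lemma A.2 with $\lambda=1/\sigma_\theta$ gives $\mathbb E_S[e^h]\le1+2e^{1/4}\le4$ for every $\theta$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbb P}[e^h]\le4/\delta$ with probability at least $1-\delta$. On this event, (2.1) gives

$$
\mathbb E_{\mathbb Q}[h]\le K(\mathbb Q)\qquad\text{for all }\mathbb Q.
$$

Put $s=\gamma\log n$ and $B=\{\theta:\beta_\theta>b+cs\}$. Since $G\le M$ and $h\ge0$, every $\theta$ satisfies

$$
G\le h\max\{16(b+cs),2M/\sqrt n\}+M\,\mathbb I[\theta\in B].
$$

Integrating against $\mathbb Q$ proves (3.1).

Finally, $\mathbb P(B)\le e^{-s}=n^{-\gamma}$ by Assumption 1. Hölder's inequality then gives $M\mathbb Q(B)\le\rho_\gamma(\mathbb Q)$. Applying (2.1) to $s\,\mathbb I[\theta\in B]$ gives $s\,\mathbb Q(B)\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log2\le K(\mathbb Q)$. $\square$

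*Proof of Corollary 2.* For $\delta\le1/2$ we have $\log(4/\delta)\le3\log(1/\delta)$.

(a) If $\gamma\lesssim\log n$, then $b+c\gamma\log n\lesssim b\log^2n$, which gives the first claim. For the second, choose $\gamma\log n=\log n+\log(1+\chi^2(\mathbb Q\|\mathbb P))$. Taking $p=2$ in (1.2) gives $\rho_\gamma(\mathbb Q)\le M/\sqrt n$.

(b) Bound the last term of (3.1) by $MK(\mathbb Q)/(\gamma\log n)$. If $c>0$, choose $\gamma\log n=\max\{\log n,\sqrt{M/c}\}$. If $c=0$, let $\gamma\to\infty$. $\square$

### A.3 Proof of Proposition 3

Let $\mathcal D$ be uniform on $\mathcal Z=[2n]$. Hypotheses are functions $h:\mathcal Z\to[0,1]$, with loss $\ell(h,z)=h(z)$. Let $d_H$ denote Hamming distance on $\mathcal Z^n$.

A ball of radius $k$ has at most $(2n^2)^k$ points, since each is reached from the center by choosing a position and a symbol $k$ times. Put $m=\lceil k\log_2(2n^2)\rceil$. Greedy coloring gives a map $\kappa:\mathcal Z^n\to\{0,1\}^m$ under which distinct samples of the same color are at distance greater than $k$.

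Let $\mathbb P$ be uniform over $\theta=(u,v)\in\{0,1\}^k\times\{0,1\}^m$. Set $\beta_\theta=1/k$ if $u=0$, and $\beta_\theta=1/k^2$ otherwise. Define

$$
A(S;\theta)(z)=\beta_\theta\max_{V:\,\kappa(V)=v}\big(k-d_H(S,V)\big)_+\,\mathbb I[z\notin V],
$$

where an empty maximum is zero and $z\notin V$ means that $z$ is not an entry of $V$. These values lie in $[0,1]$. A maximum of $1$-Lipschitz functions is $1$-Lipschitz, so the algorithm is $\beta_\theta$-uniformly stable.

We have $k^{-2}\le b\le k^{-2}+2^{-k}/k\le2k^{-2}$. To check Assumption 1 with $c=2k^{-2}$, consider the event $\{\beta_\theta>b+cs\}$. If $s\le k\log2$, it has probability at most $\mathbb P(u=0)=2^{-k}\le e^{-s}$. If $s>k\log2$, it is empty because $cs>1/k$.

Given $S$, let $\mathbb Q$ be the point mass at $\theta=(0,\kappa(S))$. Only $V=S$ contributes to the maximum, so $A(S;\theta)(z)=\mathbb I[z\notin S]$. This hypothesis has empirical risk zero and risk at least $1/2$. Moreover,

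$$
D_{\rm KL}(\mathbb Q\|\mathbb P)=(k+m)\log2\le k\log(8n^2)\le3k\log n.\qquad\square
$$

**Remark 1.** The form (1.1) also requires $\delta$ to be bounded away from one, as in Corollary 2. In the same learning problem, take a single hyperparameter and $A(S)(z)=\mathbb I[z\notin S]$, so that $b=1$ and $c=0$. The gap is always at least $1/2$, while the right side of (1.1) tends to zero as $\delta\to1$.

## B Proofs on Applications

*Proof of Corollary 4.* We use the standard stability recursions of [8] and [1]. Fix $\theta$, and run SGD on two samples that differ only in position $j$. Let $\Delta_t$ be the distance between the iterates after $t$ steps, and let $N_j(t)$ count the occurrences of $j$ among $i_1,\dots,i_t$. Projection does not increase distances, so a step with $i_t=j$ gives $\Delta_t\le\Delta_{t-1}+2\eta L$.

*Smooth case.* For a convex function with $\alpha$-Lipschitz gradient, a gradient step of size $\eta\le2/\alpha$ is nonexpansive [8]. Hence $\Delta_t\le\Delta_{t-1}$ when $i_t\ne j$, and so $\Delta_T\le2\eta LN_j(T)$.

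*Non-smooth case.* When $i_t\ne j$, expanding the square and using monotonicity of subgradients gives $\Delta_t^2\le\Delta_{t-1}^2+4\eta^2L^2$. Since $(\sqrt{t-1}+N)^2+1\le(\sqrt t+N)^2$ for $N\ge0$, induction gives $\Delta_T\le2\eta L(\sqrt T+N_j(T))$.

In either case, take $\beta_{\theta,j}$ to be $L$ times the bound on $\Delta_T$. Because $\sum_jN_j(T)=T$, these coefficients have mean $\beta$ for every $\theta$. Theorem 1 applies with $b=\beta$ and $c=0$, and the last term of (3.1) vanishes. $\square$
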